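# How Far Exponentiated DPPs Can Be from Every Strongly Rayleigh Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Mariet, Sra and Jegelka bound the mixing times of samplers for an exponentiated Determinantal Point Process (E-DPP) through its multiplicative distance $r$ to a Strongly Rayleigh (SR) measure. For exponent $p$ and generalized condition number $K$, their best choice gives $r\le K^{\gamma(p)}$, where $\gamma(p)=\min(p,1)\,|1-p|$. We show that no choice of SR measure improves this exponent by more than an absolute constant factor. For every positive $p\ne1$ and all large $K$, there is a kernel of order $O(\log\log K)$ whose E-DPP is at distance at least $K^{c\gamma(p)}$ from every SR measure. We also show that the dependence on $K$ eventually stops. Over $n\times n$ kernels of rank at most $k$, with $3\le k\le n$ and $p\neq1$ fixed, the worst-case distance lies between $\exp\exp(\Omega(kn))$ and $\exp\exp(O(kn\log n))$ as $n\to\infty$.

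## 1 Introduction

Strongly Rayleigh measures [5], and DPPs in particular, are standard models for selecting diverse subsets. Raising their probabilities to a power $p$ adjusts the preference for diversity, but the result need not be SR.

Mariet, Sra and Jegelka [14] introduced these Exponentiated SR (ESR) measures and proposed to analyze them by comparison. If the target is within a pointwise factor $r$ of an SR measure, their two samplers mix with overheads $r$ and $r^2$. The second bound holds for the *best* SR approximation, and they single out the search for good approximations as a central task. For an E-DPP with kernel $L$, they try the DPPs with kernels $L$ and $L^p$.

There appears to be much room for improvement, since SR measures have exponentially many parameters and DPPs have only quadratically many. We show that in the worst case this freedom gains only a constant factor in $\log r$. An SR measure that nearly vanishes on certain sets is forced to carry out repeated squaring, starting from the number 4. The E-DPP carries out the same computation starting from $4^p$.

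**Summary of contributions.** We prove the following for every positive $p\ne1$.

– For large condition numbers, the closeness bounds of [14] for E-DPPs, and for E-$k$-DPPs with $k\ge3$, are optimal among all SR measures up to an absolute constant in the exponent (Theorem 1).

– There are kernels of bounded condition number on which the proposal-based sampler of [14] needs exponential time from its worst start, whichever SR proposal is used (Proposition 2).

– Every E-DPP satisfies a closeness bound that does not involve the eigenvalues of its kernel. The bound is doubly exponential. For rank at least 3, we match it up to a logarithmic factor in the top exponent (Theorem 2).

### 1.1 Related work

Proposition 1 of [14] shows that the best $r$ can exceed 1. We know of no earlier quantitative lower bound, and of no upper bound independent of the kernel. Later work on powers has concerned algorithms and hardness. For $p\le1$, powers of homogeneous SR measures are strongly log-concave and can be sampled efficiently [1, 8]. Chen and Liu [9] give approximate counting algorithms for intersections of two log-concave measures. Ohsaka [16] proves that E-DPPs are hard to normalize approximately for very large $p$. These results do not determine the distance to the SR class, and for $p<1$ no argument based only on log-concavity can separate a power from that class.

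Our lower bound starts from three known ideas. Brändén [6] showed that a zero coefficient of a stable polynomial forces a multiplicative relation among other coefficients, a method developed further in [7]. Choe, Oxley, Sokal and Wagner [11] found that stability forces the weight 4 on the exceptional basis of the non-Fano matroid when the other bases have weight 1. Goodman, Pollack and Sturmfels [12] used repeated squaring in point configurations. We make these mechanisms robust to error, fit $\Omega(n^2)$ squarings into $n$ elements, and show that the losses add over direct sums. The quadratic packing has an analogue in small simplicial complexes with large torsion [15].

Our upper bound concerns amoebas, the images of algebraic varieties under coordinatewise $\log|\cdot|$. Their asymptotically conical shape goes back to Bergman [3], and explicit metric estimates are known for hypersurfaces [2]. We need an estimate in exponentially large codimension.

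## 2 Distance to the class of SR measures

Throughout, $p>0$, and $c,C>0$ denote absolute constants. We write
$$\gamma(p)=\min(p,1)\,|1-p|,\qquad \bar p=\max(p,1).$$

A nonzero weight $\mu:2^{[n]}\to\mathbb R_{\ge0}$ is *SR* if its generating polynomial $\sum_S\mu(S)\prod_{i\in S}z_i$ has no zero with all $\operatorname{Im}z_i>0$. A *measure* is a weight of total mass 1. For Hermitian $L\succeq0$, the E-DPP is $\nu_{L,p}(S)\propto\det(L[S])^p$. Conditioning on $|S|=k$ gives the E-$k$-DPP $\nu^k_{L,p}$.

**Definition 1** (Distance to SR). For measures $\mu,\nu$, let $r(\mu,\nu)$ be the least $r$ such that $r^{-1}\mu(S)\le\nu(S)\le r\mu(S)$ for all $S$, or $\infty$ if there is none. Set
$$d_{\rm SR}(\nu)=\inf_{\mu\text{ SR}}\log r(\mu,\nu).$$

The definition printed in [14] skips sets on which either measure vanishes. We require equal supports, as the comparison argument there does. The oscillation (maximum minus minimum) of $\log(\mu/\nu)$ on the common support lies between $\log r$ and $2\log r$.

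For $L\succ0$, let $\kappa(L)$ be the condition number. Let $\kappa_k(L)$ be the product of the $k$ largest eigenvalues divided by the product of the $k$ smallest, and put $K(L)=\max_k\kappa_k(L)=\kappa_{\lfloor n/2\rfloor}(L)$. Our benchmark is the following simplified form of Theorem 7 and Corollary 2 of [14].

**Proposition 1** ([14]). *For $L\succ0$ of order $n$,*
$$d_{\rm SR}(\nu_{L,p})\le\gamma(p)\log K(L)\le\tfrac12\gamma(p)\,n\log\kappa(L),\qquad d_{\rm SR}(\nu^k_{L,p})\le\gamma(p)\,k\log\kappa(L).$$

We use four standard facts.

* **(F1)** DPPs with Hermitian kernels are SR. The SR class is closed under limits, external fields, projection, and conditioning on membership, non-membership or cardinality [5].
* **(F2)** SR weights satisfy $\mu(S\cap T)\mu(S\cup T)\le\mu(S)\mu(T)$ [5].
* **(F3)** Let $f$ be an SR weight on $k$-sets, let $|T|=k-2$, and let $w,x,y,z\notin T$ be distinct. The square roots of
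$$f(Twx)f(Tyz),\qquad f(Twy)f(Txz),\qquad f(Twz)f(Txy)$$
satisfy the triangle inequalities. This follows from (F1) and the four-variable criterion in [17, Example 2.2].
* **(F4)** Let $g$ be the generating polynomial of a homogeneous SR weight. If $x$ is real, $v\ge0$ and $g(v)>0$, then $t\mapsto g(x+tv)$ has only real roots [11].

All proofs are in the supplementary material.

## 3 Lower bounds for $r$-closeness

### 3.1 A rigid configuration

Fix positive integers $a,b,m$ with $m\le ab$. We define a matrix $E$ with rows $0,\dots,2a$ and columns $0,\dots,3b$. Row 0 and column 0 are zero. Cut the rest into an $a\times b$ array of $2\times3$ blocks. Number the blocks $0,1,2,\dots$ along a snake path from the top left, so that consecutive blocks share a side. For $h<m$, block $h$ equals
$$2^h\begin{pmatrix}1&0&1\\1&1&2\end{pmatrix}.$$
Any remaining blocks are zero.

Let $A_{ij}=2^{E_{ij}}$, with columns $A_j$, and let $e_0,\dots,e_{2a}$ be the standard basis vectors. Define
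$$V=\big[\,e_0\ \cdots\ e_{2a}\ \big|\ A_0\ \cdots\ A_{3b}\ \big|\ e_0+e_2\ \ \ e_1+e_2\,\big].$$
This matrix has $k_0=2a+1$ rows. Its $n_0=2a+3b+4$ columns form the ground set.

For a $k_0$-set $B$, put $\Delta(B)=\det(V[:,B])^2$, and call $B$ a *basis* if $\Delta(B)\neq0$. Call $B$ *near* if it has at most three elements outside $B_0=\{e_0,\dots,e_{2a}\}$. For a weight $f$, write
$$f_{ij}=f(B_0-e_i+A_j),\qquad Y_{ij}(f)=\log\frac{f_{ij}f_{00}}{f_{i0}f_{0j}}.$$
Let $Y(f)$ be the value of $Y_{ij}(f)$ at the bottom right entry of block $m-1$. Since $\Delta_{ij}=A_{ij}^2$, we have
$$Y(\Delta)=\ell:=2^m\log4,\qquad Y(\Delta^p)=p\ell.$$

The next lemma says that an SR weight with roughly the right support has no freedom in $Y$.

**Lemma 1** (Robust rigidity). *Let $R\ge C$, and let $f$ be an SR weight on $k_0$-sets. Suppose that $R^{-1}\le f\le R$ on near bases and $f\le R^{-10}$ on all other near sets. Then $|Y(f)-\ell|\le C\ell/R$. In particular, $Y(f)=\ell$ whenever $f$ is SR with the same support as $\Delta$.*

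### 3.2 Kernels with a prescribed condition number

Because Lemma 1 tolerates small nonzero values, it applies to the positive definite kernels $I+\sigma V^\top V$ for large $\sigma$. Direct sums of such kernels match all three bounds of Proposition 1, the second one up to a factor $O(\sqrt{\log\log\kappa})$.

**Theorem 1** (Optimality of the closeness bounds). *Suppose that $\min\{1,p,|1-p|\}\log\kappa\ge C$. In each case below, there is a real kernel $L\succ0$ with $\kappa(L)\le\kappa$ and the stated properties.*

*(i) For any integer $t\ge1$: $L$ has order $O(t\log\log\kappa)$, $K(L)\le\kappa^{3t}$, and*
$$d_{\rm SR}(\nu_{L,p})\ge c\,\gamma(p)\log(\kappa^{3t}).$$

*(ii) For any integer $k\ge3$: $L$ has order $O(k\log\log\kappa)$, and*
$$d_{\rm SR}(\nu^k_{L,p})\ge c\,\gamma(p)\,k\log\kappa .$$

*(iii) For any integer $n\ge C\sqrt{\log\log\kappa}$: $L$ has order $n$, and*
$$d_{\rm SR}(\nu_{L,p})\ge c\,\gamma(p)\,\frac{n\log\kappa}{\sqrt{\log\log\kappa}}.$$

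The constants do not depend on $p$, so $\gamma(p)$ has the correct order near $0$, near $1$ and at infinity. For $p<1$, the restriction $k\ge3$ is necessary: every E-2-DPP is then strongly log-concave, and in degree two this is equivalent to being SR [8].

### 3.3 Consequences for the samplers

The swap-chain bound of [14, Theorem 3] contains the factor $\exp(2d_{\rm SR}(\nu))$. On the kernels of Theorem 1(ii), that bound is at least $\kappa^{2c\gamma(p)k}$, however the comparison measure is chosen. This is a limitation of the comparison method. For $p<1$, the same measures can be sampled in time polynomial in $n$ and $\log\kappa$ [1].

For the proposal-based sampler [14, Algorithm 1], the chain itself is slow. This is the Metropolis–Hastings chain with independent proposals drawn from an SR measure $\mu$.

**Proposition 2.** *For every $p\ne1$ there are $\kappa_p,\alpha_p>0$ with the following property. For all large $n$, there is an $n\times n$ kernel with $\kappa(L)\le\kappa_p$ such that, for every SR proposal of full support, the sampler for $\nu_{L,p}$ needs at least $e^{\alpha_pn}$ steps from some initial set to reach total variation distance $1/4$.*

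## 4 Bounds that do not depend on the condition number

Theorem 1(iii) covers condition numbers up to $\exp\exp(cn^2)$. The growth in $\kappa$ cannot continue much further. Let $W(n,k,p)$ be the supremum of $d_{\rm SR}(\nu_{L,p})$ over Hermitian $L\succeq0$ of order $n$ and rank at most $k$.

**Theorem 2** (Worst-case distance). *For $n\ge9$, $3\le k\le n$ and every $p>0$,*
$$\tfrac13\,|1-p|\,2^{kn/169}\ \le\ W(n,k,p)\ \le\ \bar p\;n^{Ckn}.$$

Recall that $W$ is the *logarithm* of the closeness. For fixed $p\ne1$ and unrestricted kernels, the worst-case value of $\log\log r$ is therefore between $\Omega(n^2)$ and $O(n^2\log n)$.

For the upper bound, we raise the moduli of all minors of a matrix to the power $p$ simultaneously, with bounded error. This is a special case of a statement about arbitrary polynomials.

**Proposition 3** (Dilating an amoeba). *Let $f_1,\dots,f_s\in\mathbb Z[x_1,\dots,x_N]$ be nonzero, with $f_i=x_i$ for $i\le N$. Suppose each has degree at most $d$ and coefficient $\ell_1$-norm at most $e^\tau$, where $\tau\ge1$. Put $\Gamma=s\tau\,(d(N+1))^N$, and let $X\subset\mathbb C^N$ be the set where no $f_i$ vanishes. For every $x\in X$ and $p>0$, there is $x'\in X$ with*
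$$\big|\log|f_i(x')|-p\log|f_i(x)|\big|\le\bar p\,\Gamma^{C}\qquad\text{for all }i.$$

The polynomial dependence on $s$ matters here, because a matrix has exponentially many minors.

## 5 Conclusion and extensions

For large $K$, the DPP with kernel $L^p$ is a worst-case optimal SR approximation to an E-DPP, up to an absolute constant factor in $\log r$. For a fixed ground set, the distance to the SR class saturates at a doubly exponential value.

We have not determined the sharp constant in Theorem 1, nor whether the factor $\log n$ in the top exponent of Theorem 2 is needed. Our upper bound is an existence result and uses complex kernels even when $L$ is real. It also relies on the determinantal parametrization, so general ESR measures might lie much further from the SR class.

# Supplementary Material

## A Rigidity of SR weights

**Proof of Lemma 1.** Write $u\approx v$ when $|\log(u/v)|=O(1/R)$, with an absolute implied constant.

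*Step 1: nearly degenerate triangles.* Suppose the six sets in (F3) are near, $Twx$ is not a basis, and the four sets in the last two products are bases. The first product is then at most $R^{-9}$, and the other two are at least $R^{-2}$. By (F3), the ratio of the square roots of those two differs from 1 by at most $R^{-7/2}$. Hence
$$f(Twy)f(Txz)\approx f(Twz)f(Txy).\tag{A.1}$$
The ratio of the two sides is unchanged by external fields, as is each $Y_{ij}$.

*Step 2: $Y_{22}(f)=\log4+O(1/R)$.* Condition on containing $e_3,\dots,e_{2a}$ and on using, besides these, only the seven columns
$$e_2,\quad e_0+e_2,\quad e_1+e_2,\quad A_0,\qquad A_2,\quad e_0,\quad e_1.$$
This gives an SR weight on triples, which we denote by $[\,\cdot\,]$. Each of its values is the value of $f$ on a near set.

The first three coordinates of the seven columns are
$$(0,0,1),\ (1,0,1),\ (0,1,1),\ (1,1,1),\qquad(1,1,2),\ (1,0,0),\ (0,1,0).$$
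In the projective plane, the first four are the corners of a square. Label them $1,2,3,4$. The last three are its centre and the two points at infinity on its sides. Call these the *diagonal points*.

Each splitting of the corners into two pairs determines one diagonal point, where the two corresponding lines meet. Exactly six triples are dependent, each consisting of a diagonal point and one of its two pairs.

Apply external fields to the corners so that all four triples of corners have weight 1. Solving the four linear equations for the logarithms shows that the fields lie in $[R^{-2},R^2]$.

Let $d$ be the diagonal point of the splitting $12|34$. Since $\{1,2,d\}$ is dependent, (A.1) gives
$$[1d3]\,[124]\approx[1d4]\,[123].$$
By this relation and its symmetric versions, the weights $[d13],[d14],[d23],[d24]$ agree up to $\approx$. A field in $[R^{-5},R^5]$ on $d$ makes all four $\approx1$. Do the same for the other two diagonal points. Each dependent triple now has weight at most $R^{9}R^{-10}=1/R$.

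If $d'$ is the diagonal point of $13|24$, then (A.1) gives
$$[1dd']\,[124]\approx[1d4]\,[12d'],$$
so $[1dd']\approx1$. By symmetry, all twelve triples with one corner and two diagonal points have weight $\approx1$.

Let $\omega$ be the weight of the triple of diagonal points. In the generating polynomial, set the corner variables to $t-1$ and the diagonal variables to 1. The result is
$$4(t-1)^3+c_2(t-1)^2+c_1(t-1)+\omega,\qquad c_1,c_2=12+O(1/R),$$
which equals
$$4t^3+O(1/R)\,t^2+O(1/R)\,t+\big(\omega-4+O(1/R)\big).$$
Its roots are real by (F4). Their squares sum to $O(1/R)$, so their product is $O(R^{-3/2})$. Thus $\omega=4+O(1/R)$, and
$$e^{Y_{22}(f)}=\frac{[e_0e_1A_2]\,[e_1e_2A_0]}{[e_0e_1A_0]\,[e_1e_2A_2]}\approx\omega\approx4.$$

*Step 3: doubling.* Suppose $i\ne i'$, $j\neq j'$ and $E_{ij}+E_{i'j'}=E_{ij'}+E_{i'j}$. The corresponding $2\times2$ minor of $A$ vanishes. Applying (A.1) with $T=B_0-e_i-e_{i'}$ and the elements $A_j,A_{j'},e_i,e_{i'}$ gives
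$$Y_{ij}+Y_{i'j'}=Y_{ij'}+Y_{i'j}+O(1/R).\tag{A.2}$$

Both $E$ and $(Y_{ij})$ vanish on row 0 and column 0. Rectangles that use this row or column show that *two equal entries of $E$ in a common row or column have the same $Y$-value up to $O(1/R)$*. In particular, zero entries of $E$ have $Y$-value $O(1/R)$.

Let $y_h$ be the $Y$-value at the bottom right of block $h$, and put $y_{-1}=Y_{22}$. The four entries equal to $2^h$ in block $h$ are linked to one another through common rows and columns. For $h=0$, one of them is the entry $(2,2)$. For $h>0$, one of them shares a row or column with the bottom right entry of block $h-1$, which also equals $2^h$. All four therefore have $Y$-value $y_{h-1}+O(1/R)$.

Applying (A.2) to the last two columns of block $h$ gives $y_h=2y_{h-1}+O(1/R)$. Consequently
$$Y(f)=y_{m-1}=2^mY_{22}+O(2^m/R)=\ell+O(\ell/R).$$
If $f$ has the same support as $\Delta$, the hypotheses hold for all large $R$, so $Y(f)=\ell$. $\square$

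## B Closeness in terms of the condition number

**Proof of Proposition 1** (following [14]). Fix $S$ of size $k$. By Cauchy–Binet, $\det L[S]=\mathbb E Z$ and $\det(L^p[S])=\mathbb EZ^p$, where $Z$ is a random product of $k$ eigenvalues of $L$. The ratio $(\mathbb EZ)^p/\mathbb EZ^p$ is invariant under scaling, so we may assume $1\le Z\le\kappa_k$.

For $p<1$, Jensen's inequality and $Z\le\kappa_k^{1-p}Z^p$ put the ratio in $[1,\kappa_k^{p(1-p)}]$. For $p>1$, Jensen's inequality and $Z^p\le\kappa_k^{p-1}Z$ put it in $[\kappa_k^{1-p},1]$. Comparing with the DPP or $k$-DPP of kernel $L^p$ gives the bounds. $\square$

We next pass from $V$ to a positive definite kernel.

**Lemma 2.** *Suppose $m\ge C$, $\max(a,b)\le m\le ab$ and $|1-p|\,\ell\ge1$. Put*
$$\sigma=\exp\frac{100\,\ell}{\min(p,1)},\qquad L_0=I+\sigma V^\top V,\qquad\delta=\frac{|1-p|\,\ell}5.$$
*The eigenvalues of $L_0$ lie in $[1,\exp(104\ell/\min(p,1))]$, and at most $k_0$ of them differ from 1. For every SR weight $\mu$ with $\mu(\emptyset)=1$, there is a $k_0$-set $B$ with*
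$$\big|\log\mu(B)-p\log\det L_0[B]\big|>\delta.$$

*Proof.* The squared entries of $V$ are at most $e^\ell$, and $k_0\le n_0\le e^\ell$. Each column therefore has squared norm at most $e^{2\ell}$, and $\operatorname{tr}V^\top V\le e^{3\ell}$. The claims about eigenvalues follow.

For a near set $B$, put
$$g(B)=\sigma^{-k_0}\det L_0[B]=\sum_{U\subseteq B}\sigma^{|U|-k_0}\det\big((V^\top V)[U]\big).$$
All but at most three columns in $B$ have norm 1. By Hadamard's inequality, each determinant in the sum is at most $e^{6\ell}$. Hence
$$0\le g(B)-\Delta(B)\le e^{6\ell}\big((1+1/\sigma)^{k_0}-1\big)\le e^{8\ell}/\sigma .$$
Since $\Delta$ is integer valued, $1\le g\le e^{7\ell}$ on near bases, and $|Y(g)-\ell|\le2e^{-92\ell}$.

Suppose no set $B$ as in the statement exists. Let $f$ be the restriction of $\sigma^{-k_0p}\mu$ to $k_0$-sets. This weight is SR by (F1), and $|\log f-p\log g|\le\delta\le\bar p\ell/5$ on near sets.

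Take $R=e^{8\bar p\ell}$. On near bases, $R^{-1}\le f\le R$. On the other near sets,
$$\log f\le\delta+8p\ell-p\log\sigma\le9\bar p\ell-100\bar p\ell\le-10\log R.$$
Lemma 1 gives $|Y(f)-\ell|=O(\ell e^{-8\ell})$. We also have $|Y(f)-pY(g)|\le4\delta$. Therefore
$$5\delta=|1-p|\,\ell\le4\delta+O(\ell e^{-8\ell})+2pe^{-92\ell}.$$
Since $\delta\ge1/5$ and $p\le1+5\delta$, this is impossible once $m$ exceeds an absolute constant. $\square$

An approximation to a direct sum may correlate its blocks, so errors in different blocks could in principle cancel. Submodularity prevents this.

**Lemma 3.** *In the setting of Lemma 2, let $L$ be the direct sum of $t$ copies of $L_0$. Let $\mu$ be an SR weight that is positive on all sets of size at most $k_0t$. On these sets, the function $\phi(S)=\log\mu(S)-p\log\det L[S]$ has oscillation at least $t\delta/2$.*

*Proof.* Start from $S_0=\emptyset$ and treat the copies in order. At stage $j$, the weight $B\mapsto\mu(S_{j-1}\cup B)/\mu(S_{j-1})$ on copy $j$ is SR by (F1). Lemma 2 provides a $k_0$-set $B_j$ in that copy with
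$$|\phi(S_{j-1}\cup B_j)-\phi(S_{j-1})|>\delta.$$
If the difference is positive, put $S_j=S_{j-1}\cup B_j$. Otherwise put $S_j=S_{j-1}$ and set $B_j$ aside.

If at least $t/2$ differences are positive, then $\phi(S_t)-\phi(\emptyset)\ge t\delta/2$.

Otherwise, add the sets that were set aside to $S_t$, one at a time. When $B_j$ is added, the current set contains $S_{j-1}$ and avoids copy $j$. By (F2), the increment of $\log\mu$ is at most its increment at $S_{j-1}$. The increment of $\log\det L[\cdot]$ is unchanged. Each addition thus lowers $\phi$ by more than $\delta$, and there are at least $t/2$ of them. $\square$

**Proof of Theorem 1.** Let $m$ be the largest integer for which $104\ell\le\min(p,1)\log\kappa$. Then
$$m=O(\log\log\kappa),\qquad\delta\ge\gamma(p)\log\kappa/1040 .$$
Note that $\gamma(p)\ge\frac12\min\{1,p,|1-p|\}$. With a large enough constant in the hypothesis, $m$ is large enough for Lemma 2 and $\delta\ge14$. The eigenvalues of $L_0$ lie in $[1,\kappa]$.

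(i) Take $a=1$ and $b=m$, so that $k_0=3$ and $n_0=3m+6$. Let $L$ be the direct sum of $t$ copies of $L_0$. At most $3t$ eigenvalues differ from 1, so $K(L)\le\kappa^{3t}$. For every SR measure $\mu$ at finite distance, Lemma 3 gives $2\log r(\mu,\nu_{L,p})\ge t\delta/2$.

(ii) Let $L'$ be the kernel from (i) with $t=\lfloor k/3\rfloor\ge k/5$, and put $L=L'\oplus I_k$. Suppose $\mu$ is SR and within a factor $r$ of $\nu^k_{L,p}$. Project both measures onto the ground set of $L'$. The projections are still within a factor $r$, and that of $\mu$ is SR. The projection of $\nu^k_{L,p}$ is proportional to
$$\binom{k}{k-|S|}\det(L'[S])^p,\qquad |S|\le k.$$
The binomial coefficient lies in $[1,2^k]$. Lemma 3 therefore gives $2\log r+k\log2\ge k\delta/10$. Since $\delta\ge14$, we obtain $\log r\ge k\delta/40$.

(iii) Take $a=b=\lceil\sqrt m\rceil$. Then $n_0=O(\sqrt{\log\log\kappa})$, and the hypothesis gives $n\ge n_0$. Use $t=\lfloor n/n_0\rfloor\ge n/(2n_0)$ copies of $L_0$, padded with an identity block. After conditioning on the absence of the padding elements, Lemma 3 gives $\log r\ge t\delta/4$. $\square$

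**Proof of Proposition 2.** Fix a kernel $L_0$ from Lemma 2, depending only on $p$. Its E-DPP $\nu_0$ has full support and is not SR. SR measures form a compact set, so $\alpha=\inf_{\mu\text{ SR}}\mathrm{KL}(\nu_0\|\mu)$ is positive.

Let $L$ consist of $t=\lfloor n/n_0\rfloor$ copies of $L_0$ and an identity block, and put $\nu=\nu_{L,p}$. Under an SR proposal $\mu$, the law of each copy given the earlier ones is SR. The chain rule gives $\mathrm{KL}(\nu\|\mu)\ge\alpha t$. Hence $w=\max_S\nu(S)/\mu(S)\ge e^{\alpha t}$.

As in [13], start the chain at a maximizer $S^*$. It moves to $S\ne S^*$ with probability $\nu(S)/w$. After fewer than $w/2$ steps, it is therefore still at $S^*$ with probability greater than $1/2$. On the other hand, $\nu(S^*)\le(\max\nu_0)^t\le1/4$ for large $n$. $\square$

## C Closeness without the condition number

Let $\Omega=\{\xi\in\mathbb C:|\xi-1|<1/2\}$. We first bound the cancellation in a polynomial at a random point.

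**Lemma 4.** *Let $q\neq0$ be a polynomial in $M$ variables, of degree at most $D$ in each, whose largest coefficient has modulus $\|q\|$. Let $\xi$ be uniform on $\Omega^M$ and $0<\varepsilon\le1$. With probability at least $1-4MD\varepsilon^2$,*
$$(\varepsilon/8)^{MD}\|q\|\le|q(\xi)|\le3^{MD}\|q\|.$$

*Proof.* The upper bound follows by summing the monomials.

For the lower bound with $M=1$, write $q=q_0\prod_j(\xi-\rho_j)$. Then $\|q\|\le2^{\deg q}|q_0|\prod_j\max(1,|\rho_j|)$. With probability at least $1-4D\varepsilon^2$, the point $\xi$ is at distance at least $\varepsilon$ from every root. In that case $|\xi-\rho_j|\ge\frac\varepsilon4\max(1,|\rho_j|)$ for all $j$, which gives the bound.

For general $M$, substitute the variables one at a time. At each step, regard the coefficients of the remaining monomials as polynomials in the variable being substituted, and apply the univariate bound to the one of largest norm. $\square$

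**Proof of Proposition 3.** Write $y_i=\log|f_i(x)|$. Let $O^*(1)$ denote a quantity of modulus at most $\Gamma^{O(1)}$, uniformly in $x$ and $p$.

The plan is to express the existence of $x'$ as the existence of a small root of one polynomial. We then test for that root by comparing sizes of monomials, which scale exactly with $p$.

*Step 1: choosing coordinates.* Let $\mathcal Y$ be the set of $\xi\in\mathbb C^s$ such that $\|\xi-\mathbf 1\|_2<1/2$ and $(f_i(x)\xi_i)_i\in f(\mathbb C^N)$. Since $f(\mathbb C^N)$ is a graph, $\mathcal Y$ is a closed $N$-dimensional complex submanifold of the ball, and it contains the centre.

By Lelong's inequality [10], its volume is at least that of a flat $N$-dimensional complex ball of the same radius, namely $(\pi/4)^N/N!$. By Wirtinger's formula [10], this volume is the sum over $N$-sets $I\subseteq[s]$ of the volumes of the coordinate projections, counted with multiplicity. By the theorems of Sard and Bézout, almost every fibre of $f_I=(f_i)_{i\in I}$ has at most $d^N$ points.

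Since $N!\binom sN\le s^N$, there is an $I$ for which the projection $\mathcal E\subseteq\Omega^N$ of $\mathcal Y$ has uniform probability at least $(sd)^{-N}$. Fix this $I$. In particular, $f_I:\mathbb C^N\to\mathbb C^N$ is dominant.

*Step 2: an integer polynomial.* For $v\in X$ and $\lambda=(\lambda_i,\lambda_i')_{i\le s}\in\mathbb C^{2s}$, put
$$F_\lambda(v)=\sum_{i=1}^s\big(\lambda_if_i(v)+\lambda_i'/f_i(v)\big).$$
Consider the map
$$\Theta(v,\lambda)=(f_I(v),\lambda,F_\lambda(v)).$$
The Zariski closure of its image is an irreducible hypersurface defined over $\mathbb Q$. Its ideal is generated by a primitive integer polynomial
$$P(z,\lambda,u)=\sum_jP_j(z,\lambda)\,u^j.$$
We have $P_0\ne0$, since $P$ is irreducible and $F$ is not identically zero.

We claim that the degree of $P$ and the logarithm of its $\ell_1$-norm are $O^*(1)$. Put
$$D_1=4s\,(d(N+1))^N,\qquad D=(s+1)D_1 .$$
We look for a nonzero $\tilde P$ with $\tilde P\circ\Theta=0$ that is homogeneous of degree $D_1$ in $(\lambda,u)$ and has degree at most $D$ in each $z_i$. It has $\binom{D_1+2s}{2s}(D+1)^N$ unknown coefficients.

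After multiplication by $(\prod_if_i)^{D_1}$, the expression $\tilde P\circ\Theta$ becomes a polynomial. It is homogeneous of degree $D_1$ in $\lambda$ and has degree at most $(N+1)dD$ in $v$. Its vanishing therefore imposes at most
$$\binom{D_1+2s-1}{2s-1}\,(d(N+1))^N(D+1)^N$$
linear equations, which is at most half the number of unknowns. Their coefficients are integers of modulus at most $e^{\tau ND}(2se^{\tau(s+1)})^{D_1}=e^{O^*(1)}$.

By Siegel's lemma [4], such a system has a nonzero integer solution bounded by the number of unknowns times the largest coefficient. Thus $\log\|\tilde P\|_1=O^*(1)$.

By Gauss's lemma, $P$ divides $\tilde P$ over $\mathbb Z$. Mahler's inequality for factors [4] gives $\|P\|_1\le2^\Sigma\|\tilde P\|_1$, where $\Sigma$ is the sum of the partial degrees of $P$. All partial degrees are at most $D$, so the claim follows.

*Step 3: typical sizes of the coefficients.* Put $M=N+2s$ and define
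$$w=\big(f_I(x),\,(e^{-y_i},e^{y_i})_{i\le s}\big)\in(\mathbb C^*)^M,\qquad w^{(p)}=(|w_l|^p)_{l\le M}.$$
For each nonzero $P_j$, let $h_j$ be the maximum of $\log|w^\alpha|$ over the exponents $\alpha$ occurring in $P_j$. The corresponding maximum for $w^{(p)}$ is $ph_j$.

Let $\xi$ be uniform on $\Omega^M$, and let products of vectors be coordinatewise. The nonzero coefficients of $P_j$ have modulus between 1 and $e^{O^*(1)}$. Apply Lemma 4 with $\varepsilon$ defined by $4MD(D+1)\varepsilon^2=\frac14(sd)^{-N}$, so that $\log(1/\varepsilon)=O^*(1)$. Each of the following statements then fails with probability at most $\frac14(sd)^{-N}$:
$$\log|P_j(w\xi)|=h_j+O^*(1)\quad\text{for all nonzero }P_j,\tag{C.1}$$
$$\log|P_j(w^{(p)}\xi)|=ph_j+O^*(1)\quad\text{for all nonzero }P_j.\tag{C.2}$$

By Step 1, some $\xi\in\mathcal E\times\Omega^{2s}$ satisfies (C.1). Put $(z,\lambda)=w\xi$. There is a point $v\in X$ with $f_I(v)=z$ and $f_i(v)/f_i(x)\in\Omega$ for every $i$. Then $u=F_\lambda(v)$ is a root of $P(z,\lambda,\cdot)$ with $|u|\le6s$. Since $|P_0|\le\sum_{j\ge1}|P_j||u|^j$ at this point, there is an index $j_*\ge1$ with
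$$h_0\le h_{j_*}+O^*(1).\tag{C.3}$$

*Step 4: finding $x'$.* Now let $(z,\lambda)=w^{(p)}\xi$ with $\xi$ uniform. We combine three observations.

First, (C.2) holds with probability at least $3/4$. Together with (C.3), it gives $\log|P_0/P_{j_*}|\le\bar p\,O^*(1)$ at $(z,\lambda)$. Up to sign, $P_{j_*}/P_0$ is the elementary symmetric function of degree $j_*$ in the reciprocal roots of $P(z,\lambda,\cdot)$. A root $u$ of least modulus therefore satisfies $|u|^{j_*}\le2^D|P_0/P_{j_*}|$, so
$$\log|u|\le\bar p\,O^*(1).$$

Second, by Chevalley's theorem, the points of $\{P=0\}$ outside the image of $\Theta$ lie in a variety of dimension less than $M$. Almost surely, then, every root of $P(z,\lambda,\cdot)$ equals $F_\lambda(v)$ for some $v\in X$ with $f_I(v)=z$. Almost surely there are at most $d^N$ such points $v$.

Third, condition on $z$, fix one such $v$, and put
$$\Lambda(v)=\max_i\exp\big|\log|f_i(v)|-py_i\big|.$$
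As a linear form in the last $2s$ coordinates of $\xi$, the quantity $F_\lambda(v)$ has a coefficient of modulus $\Lambda(v)$. Conditioning on all the other coordinates shows that
$$\Pr\big(|F_\lambda(v)|<\eta\Lambda(v)\big)\le4\eta^2 .$$
Take $\eta=1/(4d^N)$. With probability at least $3/4$, we have $|F_\lambda(v)|\ge\eta\Lambda(v)$ for all $v\in X$ in the fibre.

These events have a common outcome. For it, write the small root as $u=F_\lambda(x')$. Then
$$\log\Lambda(x')\le\log|u|+\log(4d^N)\le\bar p\,O^*(1),$$
as required. $\square$

**Proof of Theorem 2.** *Lower bound.* Take
$$b=\lfloor(n-4)/5\rfloor,\qquad a=\min\{b,\lfloor(k-1)/2\rfloor\},\qquad m=ab .$$
Then $k_0\le k$ and $n_0\le n$. Also $b\ge n/13$ and $a\ge k/13$, so $m\ge kn/169$. Pad $V$ with zero columns and let $L=V^\top V$.

Suppose $\mu$ is SR and within a factor $r$ of $\nu_{L,p}$. Its restriction to $k_0$-sets is SR and has the same support as $\Delta$. Lemma 1 gives $Y(\mu)=\ell$, whereas $Y(\nu_{L,p})=p\ell$. Since $Y$ is a signed sum of four logarithms,
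$$\log r\ge\tfrac14|1-p|\,\ell\ge\tfrac13|1-p|\,2^m .$$

*Upper bound.* Write $L=G^*G$ with $G\in\mathbb C^{k\times n}$. Suppose first that no minor of $G$ vanishes. Apply Proposition 3 to all nonempty minors of a $k\times n$ matrix. Here $N=kn$, $d=k$, $s\le4^n$ and $\tau=1+\log k!$, so $\Gamma=n^{O(kn)}$. We obtain a matrix $G'$ with nonzero minors such that, for all row sets $J$ and column sets $S$ of equal size,
$$\big|\log|\det G'[J,S]|-p\log|\det G[J,S]|\big|\le\bar p\,n^{O(kn)}.$$

Put $L'=G'^*G'$. Both $\det L[S]$ and $\det L'[S]$ vanish for $|S|>k$. For $|S|\le k$, Cauchy–Binet gives
$$\det L[S]=\sum_{|J|=|S|}|\det G[J,S]|^2,$$
which is within a factor $2^k$ of its largest term. The same holds for $L'$. Hence
$$\big|\log\det L'[S]-p\log\det L[S]\big|\le\bar p\,n^{O(kn)},$$
and the DPP with kernel $L'$ is the required SR approximation.

For general $G$, choose matrices with nonzero minors that converge to $G$. Their E-DPPs converge to $\nu_{L,p}$. A subsequence of their SR approximations converges to an SR measure by (F1), and the inequalities of Definition 1 pass to the limit. $\square$
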